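\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\T}{\mathbf T}
\newcommand{\E}{\mathbf E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\gr}[1]{\underline{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}{\bar\vartheta}

\title{A short analysis of a zeroth-order multiscale sampler:\\
strong, ergodic and weak error estimates without fast correctors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
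\maketitle

\begin{abstract}
When the gradient of a potential is unavailable, the drift of the Langevin dynamics can be
replaced by finite differences along rapidly varying Gaussian directions.
Della Noce and Vaes recently bounded the strong error, the error of time averages and the
uniform-in-time weak error of this sampler, in continuous and in discrete time.
We give short, self-contained proofs of all six theorems, with the same rates and under weaker
regularity assumptions.
The strong estimate comes from a pathwise Gr\"onwall inequality and a Gaussian rotation.
The long-time estimates come from a single conditional weak error bound, whose averaging step
is the fundamental theorem of calculus.
Each argument covers the differential equation and its discretization at once.
\end{abstract}

\section{Introduction}

This note concerns a derivative-free method for sampling the probability measure
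\[
  \mu_\Phi(\mathrm dx)\propto \e^{-\Phi(x)}\dd x,\qquad \Phi=\ell\circ G,
\]
on the torus $\T^d=\R^d/\mathbf Z^d$.
The loss $\ell\colon\R^K\to\R$ is smooth and known explicitly, while the forward model
$G\colon\T^d\to\R^K$ can only be evaluated, as is common in Bayesian inversion.
The method is due to Pavliotis, Stuart and Vaes~\cite{PSV}, who built on~\cite{HLR}.
It has four parameters: a number $J$ of random directions, their correlation time
$\varepsilon$, a finite-difference scale $\sigma$ and a time step $h$.

Della Noce and Vaes~\cite{DV} obtained error estimates that are explicit in all four
parameters. Their principal results are the six theorems listed in~\cite[Table~1]{DV},
and we know of no other proof of them.
Each is proved separately, by solving a continuous or discrete Poisson equation for the fast
process and expanding the solution, or corrector, along the trajectory.
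The strong estimates also use weighted bounds for the Ornstein--Uhlenbeck resolvent and a law of
large numbers that is uniform in the slow variable.
The ergodic estimates also use $W^{2,p}$ and Schauder theory.
We show that all these tools can be dispensed with.

\paragraph{Comparison with other arguments from the literature.}
The statements, the rates and the Taylor expansion of the drift in $\sigma$ come from~\cite{DV}.
Our proofs rely in addition on the following known ideas.
\begin{itemize}
\item
Evaluating the fluctuations of the drift along the \emph{averaged} trajectory is classical for
equations in a rapidly varying environment~\cite{Kh}, \cite[Chapter~7]{FW}.
Br\'ehier~\cite[Section~6]{Br} combines this device with a corrector, and Chau et
al.~\cite{CMRSZ} combine it with a maximal inequality for mixing processes in their study of
Langevin dynamics with dependent data.
We combine it with the rotation argument of Maurey and Pisier~\cite{Pi} and Kolmogorov's chaining.
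\item
Weak errors are represented through the backward Kolmogorov equation, as in~\cite{TT,DV}.
The identity~\eqref{eq:identity}, which replaces the corrector, is a pathwise relative of the
differentiation formula of Shapiro and Loginov~\cite{SL} for exponentially correlated noise.
\item
Time averages are handled by Gordin's martingale decomposition~\cite{Go}.
Building this decomposition from the exact dynamics and applying it to an approximate one is the
approach of~\cite{MST}, and of~\cite{JM} for Markov chains.
We use it with a time lag of order one.
\end{itemize}

\paragraph{Our contributions.}
What is new here is the way the estimates are obtained.
\begin{itemize}
\item
We bound the strong error pathwise by two centered functionals of the fast process,
see~\eqref{eq:pathwise}, and control both with one lemma.
Two derivatives of $G$ suffice, instead of four or five.
\item
We deduce the four long-time theorems of~\cite{DV} from one estimate, \eqref{eq:conditional}.
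Three derivatives of $G$ and two of the observable suffice, and the term $\sigma/\sqrt J$ that
appears in~\cite{DV} at this regularity is removed.
\item
The time step enters the averaging arguments only through the elementary
inequality~\eqref{eq:kernel}, so that no separate discrete theory is needed.
\end{itemize}
No result of~\cite{DV} is used. Apart from textbook facts, such as It\^o's formula and
Girsanov's theorem, everything is proved below.

\paragraph{Plan of the paper.}
Section~\ref{sec:method} defines the method and recalls what was known.
The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs},
and Section~\ref{sec:conclusion} contains closing comments.
Two routine lemmas are proved in the appendices.

\paragraph{Statement on the use of artificial intelligence.}
This note, including its proofs, was written by an AI system.

\section{The numerical method}\label{sec:method}

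\subsection{Description of the method}

Let $\varepsilon,\sigma>0$ and $h\ge0$, let $J$ be a positive integer, and let $G$ be at least
Lipschitz continuous. Put
\[
  \gr t=h\lfloor t/h\rfloor\quad\text{if }h>0,\qquad \gr t=t\quad\text{if }h=0,
\]
and call $t\ge0$ a \emph{grid time} if $\gr t=t$.
Write $\gamma_n$ for the standard Gaussian measure on $\R^n$.
For $\Xi=(\xi^1,\dots,\xi^J)\in\R^{dJ}$, define
\begin{gather*}
  b_\sigma(\theta,\xi)=-\frac1\sigma
  \bigl\langle\nabla\ell(G(\theta)),\,G(\theta+\sigma\xi)-G(\theta)\bigr\rangle\,\xi,\\
  F(\theta,\Xi)=\frac1J\sum_{j=1}^Jb_\sigma(\theta,\xi^j),\qquad
  \bar F(\theta)=\int b_\sigma(\theta,\xi)\,\gamma_d(\mathrm d\xi).
\end{gather*}
Let $(W,W^1,\dots,W^J)$ be a standard Brownian motion in $(\R^d)^{J+1}$ with respect to a
filtration $(\cF_t)$.
Let $(\theta_0,\Xi_0)$ be $\cF_0$-measurable with $\Xi_0\sim\gamma_{dJ}$.
Unless stated otherwise, $\theta_0$ may depend on $\Xi_0$ in any way. The sampler is
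\begin{equation}\label{eq:sampler}
\boxed{\;
  \theta_t=\theta_0+\int_0^tF(\theta_{\gr s},\Xi_{\gr s})\dd s+\sqrt2\,W_t,\qquad
  \mathrm d\xi^j_t=-\frac1\varepsilon\xi^j_t\dd t+\sqrt{\frac2\varepsilon}\dd W^j_t .\;}
\end{equation}
For $h=0$ this is the dynamics (DFOL) of~\cite{DV}.
It is well posed because, for given paths of $W$ and $\Xi$, the function $\theta-\sqrt2W$ solves
an ordinary differential equation that is Lipschitz on bounded time intervals.
For $h>0$, the sequence $(\theta_{nh},\Xi_{nh})_{n\ge0}$ is exactly the scheme (EM-DFOL)
of~\cite{DV}: an Euler step for $\theta$ and an exact step for $\Xi$.

We compare~\eqref{eq:sampler} with the averaged dynamics and with the Langevin dynamics,
\[
  \avg_t=\theta_0+\int_0^t\bar F(\avg_{\gr s})\dd s+\sqrt2\,W_t,\qquad
  \vartheta^h_t=\theta_0-\int_0^t\nabla\Phi(\vartheta^h_{\gr s})\dd s+\sqrt2\,W_t .
\]
Thus $\vartheta=\vartheta^0$ is the overdamped Langevin diffusion, whose semigroup we denote by
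$(P_t)$, and $\vartheta^h$ is its Euler scheme. The time average of an observable $f$ is
\[
  \widehat f_T=\frac1T\int_0^Tf(\theta_{\gr t})\dd t,
\]
which equals $\frac1N\sum_{n=0}^{N-1}f(\theta_{nh})$ when $h>0$ and $T=Nh$.

\subsection{Summary of previous results}\label{sub:previous}

The following bounds are proved in~\cite{DV}, under the assumptions in Table~\ref{table}.
There $\alpha\in(0,1)$ and $\beta\in\{0,1\}$, and we abbreviate
$s_\beta=\sigma^2+(1-\beta)\sigma/\sqrt J$.
\begin{itemize}
\item
Theorems 3.3 and 3.8. If $\theta_0$ and $\Xi_0$ are independent, the $L^p$ error between
$\theta$ and $\avg$ on a bounded time interval is $O(\sqrt{(\varepsilon+h)/J})$.
\item
Theorem 3.10. Let $h=0$ and
$e(f)=s_\beta\norm f_\infty+\varepsilon J^{-1/2}\norm f_{2,\infty}$.
The error on the invariant distribution is $O(e(f))$, the bias of $\widehat f_T$ is
$O(\norm f_\infty/T+e(f))$, and its mean square error is $O(\norm f_\infty^2/T+e(f)^2)$
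for $T\ge1$.
\item
Theorem 3.12. For $h>0$ and all $T=Nh$, the same holds with
$e(f)=(h+s_\beta+\varepsilon J^{-1/2})\norm f_{\cC^{2+\alpha}}$, to which
$\norm f_{\cC^{2+\alpha}}/T$ is added in the last two bounds.
\item
Theorems 3.14 and 3.16. Uniformly over grid times, the weak error between $\theta$ and
$\vartheta$ is $O\bigl((h+\sigma^2+\varepsilon J^{-1/2})\norm f_{m,\infty}\bigr)$, with $m=3$
if $h=0$ and $m=5$ if $h>0$.
\end{itemize}

\subsection{Notation}

Functions on $\T^d$ are identified with periodic functions, and the slow processes are lifted to
$\R^d$ from a common initial point.
We write $\norm f_{k,\infty}=\sum_{|\alpha|\le k}\norm{\partial^\alpha f}_\infty$ for the norm of
$\cW^{k,\infty}(\T^d)$, $\norm X_{L^p}=(\E|X|^p)^{1/p}$ and $\E_t=\E[\,\cdot\mid\cF_t]$.
The notation $A\lesssim B$ means that $A\le CB$, where $C$ depends only on the dimensions, on bounds
for the derivatives of $G$ and of $\ell$ on the range of $G$, and on any quantities shown as
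subscripts. It never depends on $(\varepsilon,\sigma,h,J)$, on $f$ or on the initial law.

The Hermite polynomials on $\R^d$ are defined by
$\e^{z\cdot\xi-|z|^2/2}=\sum_\alpha H_\alpha(\xi)z^\alpha/\alpha!$.
Integrating this generating function gives Mehler's identity,
\begin{equation}\label{eq:mehler}
  \int H_\alpha\bigl(\rho\xi+\sqrt{1-\rho^2}\,y\bigr)\,\gamma_d(\mathrm dy)
  =\rho^{|\alpha|}H_\alpha(\xi),\qquad 0\le\rho\le1 .
\end{equation}
In particular, $H_\alpha$ is centered under $\gamma_d$ when $\alpha\ne0$.

\section{Main results}\label{sec:results}

Every statement in this section covers both $h=0$ and $h>0$.
Table~\ref{table} compares the hypotheses with those of~\cite{DV}.

\begin{table}[ht]
\centering
\begin{tabular}{llllll}
 & & \multicolumn{2}{c}{In \cite{DV}} & \multicolumn{2}{c}{Here}\\
Result & Theorem in \cite{DV} & $G$ & $f$ & $G$ & $f$\\ \hline
Strong error, $h=0$ & 3.3 & $\cC^4$ & -- & $\cC^2$ & --\\
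Strong error, $h>0$ & 3.8 & $\cC^5$ & -- & $\cC^2$ & --\\
Time averages, $h=0$ & 3.10 & $\cC^{3+\beta}$ & $\cW^{2,\infty}$ & $\cC^3$ & $\cW^{2,\infty}$\\
Time averages, $h>0$ & 3.12 & $\cC^{3+\alpha+\beta}$ & $\cC^{2+\alpha}$ & $\cC^3$ & $\cW^{2,\infty}$\\
Weak error, $h=0$ & 3.14 & $\cC^4$ & $\cC^3$ & $\cC^3$ & $\cW^{2,\infty}$\\
Weak error, $h>0$ & 3.16 & $\cC^6$ & $\cC^5$ & $\cC^3$ & $\cW^{2,\infty}$
\end{tabular}
\caption{Smoothness required in \cite{DV} and in the present note.}\label{table}
\end{table}

\subsection{Existence and uniqueness of an invariant distribution}

\begin{lemma}\label{lem:invariant}
Observed at grid times, the dynamics~\eqref{eq:sampler} has exactly one invariant probability
measure on $\T^d\times\R^{dJ}$. Its fast marginal is $\gamma_{dJ}$.
\end{lemma}

We denote the slow marginal of this measure by $\mu_\theta$.
The lemma is proved in Section~\ref{sub:proof_invariant}.

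\subsection{Strong convergence}

\begin{theorem}[Strong convergence]\label{thm:strong}
Let $G\in\cC^2$, and let $\theta_0$ be independent of $\Xi_0$. For all $T>0$ and $p\ge1$,
\begin{equation}\label{eq:strong}
  \Bigl\lVert\sup_{t\le T}|\theta_t-\avg_t|\Bigr\rVert_{L^p}
  \lesssim_{p,T}\sqrt{\frac{\varepsilon+h}J}\,.
\end{equation}
If $G\in\cC^3$, then also
\begin{equation}\label{eq:strong_sigma}
  \Bigl\lVert\sup_{t\le T}|\theta_t-\vartheta^h_t|\Bigr\rVert_{L^p}
  \lesssim_{p,T}\sigma^2+\sqrt{\frac{\varepsilon+h}J}\,.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sub:proof_strong}.
This result contains Theorems 3.3 and 3.8 and Corollaries 3.5 and 3.9 of~\cite{DV}.

\subsection{Invariant distribution and convergence of time averages}

The long-time errors are all expressed in terms of
\[
  \cE(f)=\sigma^2\norm f_\infty+\frac\varepsilon{\sqrt J}\norm f_{1,\infty}+h\norm f_{2,\infty}.
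\]

\begin{theorem}[Time averages]\label{thm:ergodic}
Let $G\in\cC^3$ and $\sigma,h\le1$. For all $f\in\cW^{2,\infty}(\T^d)$ and $T>0$,
\begin{align}
  |\mu_\theta(f)-\mu_\Phi(f)|&\lesssim\cE(f),\label{eq:inv}\\
  \bigl|\E\widehat f_T-\mu_\Phi(f)\bigr|&\lesssim\frac{\norm f_\infty}T+\cE(f),\label{eq:bias}\\
  \E\bigl|\widehat f_T-\mu_\Phi(f)\bigr|^2&\lesssim\frac{\norm f_\infty^2}T+\cE(f)^2.\label{eq:mse}
\end{align}
\end{theorem}

The proof is in Section~\ref{sub:proof_ergodic}.
Since $\cE(f)\lesssim e(f)$ for both choices of $e(f)$ in Section~\ref{sub:previous},
Theorems 3.10 and 3.12 of~\cite{DV} follow, for either value of $\beta$.

\subsection{Uniform-in-time weak convergence}

\begin{theorem}[Weak convergence]\label{thm:weak}
Let $G\in\cC^3$ and $\sigma,h\le1$.
For all $f\in\cW^{2,\infty}(\T^d)$, all grid times $r$ and all $t\ge0$,
\begin{equation}\label{eq:conditional}
  \bigl\lVert\E_rf(\theta_{r+t})-P_tf(\theta_r)\bigr\rVert_{L^2}\lesssim\cE(f).
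\end{equation}
In particular, taking $r=0$,
\[
  \sup_{t\ge0}\,\bigl|\E f(\theta_t)-\E f(\vartheta_t)\bigr|\lesssim\cE(f).
\]
\end{theorem}

The proof is in Section~\ref{sub:proof_weak}.
The last inequality contains Theorems 3.14 and 3.16 of~\cite{DV}.

\section{Proofs of the main results}\label{sec:proofs}

\subsection*{Comments on the proof strategy}

The difficulty is that $\theta$ depends on the fast variables, so the terms of
$F(\theta_t,\Xi_t)-\bar F(\theta_t)$ are neither independent nor centered.
For the strong error we move them to $\avg$, which is independent of $\Xi$.
For the weak error we switch off the drift after a time $r$ while keeping the whole path of $W$.
The resulting point does not depend on the fast noise after time $r$, and it is an absolutely
continuous function of $r$.
Theorem~\ref{thm:ergodic} is a consequence of Theorem~\ref{thm:weak}, whose proof does not use it.

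We first record the elementary inputs.
The $\xi^j$ are independent centered Gaussian processes with covariance
$\e^{-|t-s|/\varepsilon}\mathrm I_d$. By Minkowski's inequality,
\begin{equation}\label{eq:moments}
  S_t:=\frac1J\sum_{j=1}^J|\xi^j_{\gr t}|^2\qquad\text{satisfies}\qquad
  \norm{S_t}_{L^q}\lesssim_q1\quad(1\le q<\infty).
\end{equation}
Since $|\gr r-\gr s|\ge(|r-s|-h)_+$, we have for every $s\ge0$
\begin{equation}\label{eq:kernel}
  \int_0^\infty\e^{-|\gr r-\gr s|/\varepsilon}\dd r\le2(\varepsilon+h).
\end{equation}
The next two lemmas do not involve the multiscale dynamics.
They are proved in Appendices~\ref{app:pde} and~\ref{app:drift}.

\begin{lemma}[Langevin semigroup]\label{lem:semigroup}
Let $G\in\cC^3$ and $f\in\cC^3(\T^d)$ with $\mu_\Phi(f)=0$.
Then $u_t=P_tf$ is continuous from $[0,\infty)$ to $\cC^3(\T^d)$ and is a classical solution of
$\partial_tu=\Delta u-\nabla\Phi\cdot\nabla u$.
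There is $\lambda>0$, depending only on $d$ and $\norm{\nabla\Phi}_{1,\infty}$, such that
\[
  \norm{P_tf}_{k,\infty}+\min(1,\sqrt t)\,\norm{P_tf}_{k+1,\infty}
  \lesssim\e^{-\lambda t}\norm f_{k,\infty},\qquad t\ge0,\quad k=0,1,2.
\]
\end{lemma}

\begin{lemma}[Drift]\label{lem:drift}
If $G\in\cC^2$, there is $L\lesssim1$ such that
\begin{equation}\label{eq:drift}
  |b_\sigma(\theta,\xi)|+|\nabla_\theta b_\sigma(\theta,\xi)|\le L|\xi|^2,\qquad
  |\nabla_\xi b_\sigma(\theta,\xi)|\le L|\xi|.
\end{equation}
If $G\in\cC^3$, there are $B_\alpha\in\cC^1(\T^d,\R^d)$ with
$\norm{B_\alpha}_{1,\infty}\lesssim1+\sigma$ such that
\begin{equation}\label{eq:taylor}
  \Bigl|b_\sigma(\theta,\xi)+\nabla\Phi(\theta)
  -\sum_{1\le|\alpha|\le3}B_\alpha(\theta)H_\alpha(\xi)\Bigr|\lesssim\sigma^2|\xi|^4 .
\end{equation}
\end{lemma}

In Theorems~\ref{thm:ergodic} and~\ref{thm:weak} it is enough to treat smooth $f$ with
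$\mu_\Phi(f)=0$, and we shall do so.
Indeed, the mollifications of $f\in\cW^{2,\infty}$ converge uniformly and have no larger norms,
and subtracting the mean at most doubles each norm.

\subsection{Existence and uniqueness}\label{sub:proof_invariant}

\begin{proof}[Proof of Lemma~\ref{lem:invariant}]
By Gr\"onwall's lemma, the solution depends continuously on the initial point, so the dynamics is
Feller. When $\Xi_0\sim\gamma_{dJ}$, the laws of $(\theta_t,\Xi_t)$ on $\T^d\times\R^{dJ}$ are
tight. The Krylov--Bogoliubov theorem then gives an invariant law with fast marginal $\gamma_{dJ}$.

Now start from any point and let $t>0$ be a grid time.
The vector $\Xi_t$ is a nondegenerate Gaussian.
Given the path of $\Xi$, the drift of $\theta$ is bounded on $[0,t]$, so by Girsanov's theorem the
conditional law of $\theta_t$ is equivalent to Lebesgue measure.
Hence all transition probabilities at time $t$, and so all nonzero finite invariant measures, are
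equivalent to Lebesgue measure.
If there were two invariant laws, the positive and negative parts of their difference would be
nonzero, invariant and mutually singular, which is impossible.
\end{proof}

\subsection{Strong convergence}\label{sub:proof_strong}

In this subsection $\delta=(\varepsilon+h)/J$.

\begin{lemma}[Fluctuations]\label{lem:fluctuation}
Let $g\colon[0,T]\times\R^d\to\R$ be deterministic and measurable.
Assume that each $g(r,\cdot)$ is of class $\cC^1$ and centered under $\gamma_d$, with
$|\nabla_\xi g(r,\xi)|\le|\xi|$. Then, for all $p\ge1$,
\[
  Z_t=\frac1J\sum_{j=1}^J\int_0^tg(r,\xi^j_{\gr r})\dd r\qquad\text{satisfies}\qquad
  \Bigl\lVert\sup_{t\le T}|Z_t|\Bigr\rVert_{L^p}\lesssim_p\sqrt{\delta T}.
\]
\end{lemma}

\begin{proof}
We may assume that $p>2$.
The hypotheses imply $|g(r,\xi)|\le(|\xi|^2+d)/2$, so $Z$ is continuous and has moments of all
orders. Fix $s<t$ and regard $Z_t-Z_s=D(\Xi)$ as a centered function of the path $\Xi$.
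Let $\widetilde\Xi$ be an independent copy of this path, and set
$\Xi^\omega=\Xi\cos\omega+\widetilde\Xi\sin\omega$.
Since $\Xi$ is centered and Gaussian, $(\Xi^\omega,\partial_\omega\Xi^\omega)$ has the same law as
$(\Xi,\widetilde\Xi)$ for every $\omega$. By the inequalities of Jensen and Minkowski,
\[
  \norm{D(\Xi)}_{L^p}\le\norm{D(\Xi)-D(\widetilde\Xi)}_{L^p}
  \le\int_0^{\pi/2}\norm{\partial_\omega D(\Xi^\omega)}_{L^p}\dd\omega=\frac\pi2\norm N_{L^p},
\]
where
\[
  N=\frac1J\sum_{j=1}^J\int_s^ta^j_r\cdot\widetilde\xi^j_{\gr r}\dd r,\qquad
  a^j_r=\nabla_\xi g(r,\xi^j_{\gr r}).
\]
Given $\Xi$, the variable $N$ is a centered Gaussian.
By $2a^j_r\cdot a^j_u\le|a^j_r|^2+|a^j_u|^2$ and~\eqref{eq:kernel}, its variance satisfies
\[
  V=\frac1{J^2}\sum_{j=1}^J\int_s^t\!\!\int_s^ta^j_r\cdot a^j_u\,
  \e^{-|\gr r-\gr u|/\varepsilon}\dd r\dd u\le2\delta\int_s^tS_r\dd r .
\]
With~\eqref{eq:moments}, this gives
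$\norm{Z_t-Z_s}_{L^p}\lesssim_p\norm V_{L^{p/2}}^{1/2}\lesssim_p\sqrt{\delta(t-s)}$.

At a dyadic point of $[0,T]$, the value of $Z$ is a sum of increments over dyadic intervals, with
at most one interval of each length $2^{-n}T$. There are $2^n$ intervals of that length, so
\[
  \Bigl\lVert\sup_{t\le T}|Z_t|\Bigr\rVert_{L^p}
  \lesssim_p\sum_{n\ge0}2^{n/p}\sqrt{\delta\,2^{-n}T}\lesssim_p\sqrt{\delta T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Set $e_t=\sup_{s\le t}|\theta_s-\avg_s|$ and
\[
  Z_t=\int_0^t\bigl(F(\avg_{\gr s},\Xi_{\gr s})-\bar F(\avg_{\gr s})\bigr)\dd s,\qquad
  Z^*=\sup_{t\le T}|Z_t|,\qquad \Lambda=\int_0^TS_s\dd s .
\]
Subtracting the equations for $\theta$ and $\avg$ gives
\[
  \theta_t-\avg_t=Z_t+\int_0^t
  \bigl(F(\theta_{\gr s},\Xi_{\gr s})-F(\avg_{\gr s},\Xi_{\gr s})\bigr)\dd s .
\]
By~\eqref{eq:drift} we get $e_t\le Z^*+L\int_0^tS_se_s\dd s$, and so $e_T\le\e^{L\Lambda}Z^*$ by
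Gr\"onwall's lemma. We use this bound when $\Lambda\le2Td$.
When $\Lambda>2Td$, we use instead that the drifts of $\theta$ and $\avg$ are bounded by $LS_s$ and
$Ld$, which gives $e_T\le L(\Lambda+Td)\le3L(\Lambda-Td)$. In both cases,
\begin{equation}\label{eq:pathwise}
  e_T\le\e^{2LTd}\,Z^*+3L\,|\Lambda-Td| .
\end{equation}
Both terms have $L^p$ norm $\lesssim_{p,T}\sqrt\delta$ by Lemma~\ref{lem:fluctuation}.
For the second, take $g(r,\xi)=(|\xi|^2-d)/2$.
For the first, condition on $(\theta_0,W)$, which determines $\avg$ and is independent of $\Xi$,
and take for $g$ the components of $L^{-1}\bigl(b_\sigma(\avg_{\gr r},\xi)-\bar F(\avg_{\gr r})\bigr)$.
This proves~\eqref{eq:strong}.

If $G\in\cC^3$, integrating~\eqref{eq:taylor} against $\gamma_d$ shows that
$\norm{\bar F+\nabla\Phi}_\infty\lesssim\sigma^2$.
Since $\nabla\Phi$ is Lipschitz, Gr\"onwall's lemma gives
$\sup_{t\le T}|\avg_t-\vartheta^h_t|\lesssim_T\sigma^2$, and~\eqref{eq:strong_sigma} follows.
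\end{proof}

\subsection{Invariant distribution and ergodic averages}\label{sub:proof_ergodic}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}, given Theorem~\ref{thm:weak}]
As $h\le1$, there is a grid time $a\in[1,2]$. Let $g=\sum_{n\ge0}P_{na}f$.
By Lemma~\ref{lem:semigroup}, the series converges in $\cC^2$, with
$\norm g_\infty\lesssim\norm f_\infty$ and $\cE(g)\lesssim\cE(f)$. Since $f=g-P_ag$,
\[
  f(\theta_{\gr t})
  =\underbrace{g(\theta_{\gr t})-g(\theta_{\gr t+a})}_{U_t}
  +\underbrace{g(\theta_{\gr t+a})-\E_{\gr t}\,g(\theta_{\gr t+a})}_{M_t}
  +\underbrace{\E_{\gr t}\,g(\theta_{\gr t+a})-P_ag(\theta_{\gr t})}_{R_t}.
\]
Denote by $\bar U,\bar M,\bar R$ the averages of these three terms over $[0,T]$.
\begin{itemize}
\item
Since $\gr t+a=\gr{t+a}$, the integral of $U$ telescopes, and
$|\bar U|\le2\norm g_\infty\min(1,a/T)$.
Hence $|\bar U|\lesssim\norm f_\infty/T$ and $|\bar U|^2\lesssim\norm f_\infty^2/T$.
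\item
The variable $M_t$ is $\cF_{\gr t+a}$-measurable and bounded by $2\norm g_\infty$, and
$\E_{\gr t}M_t=0$. Thus $\E[M_sM_t]=0$ whenever $|t-s|\ge a$.
It follows that $\E\bar M=0$ and $\E|\bar M|^2\le8a\norm g_\infty^2/T$.
\item
By~\eqref{eq:conditional}, $\norm{\bar R}_{L^2}\le\sup_t\norm{R_t}_{L^2}\lesssim\cE(f)$.
\end{itemize}
As $\widehat f_T=\bar U+\bar M+\bar R$, we obtain~\eqref{eq:bias} and~\eqref{eq:mse}.
By Lemma~\ref{lem:invariant}, the invariant measure is an admissible initial law.
For this law $\E\widehat f_T=\mu_\theta(f)$, and letting $T\to\infty$ in~\eqref{eq:bias}
gives~\eqref{eq:inv}.
\end{proof}

\subsection{Weak convergence}\label{sub:proof_weak}

Write $F_t=F(\theta_{\gr t},\Xi_{\gr t})$ and, for $1\le|\alpha|\le3$,
$X^\alpha_t=\frac1J\sum_jH_\alpha(\xi^j_t)$. Then
\begin{equation}\label{eq:FX}
  \norm{F_t}_{L^q}\lesssim_q1,\qquad\norm{X^\alpha_t}_{L^4}\lesssim J^{-1/2}.
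\end{equation}
The first bound follows from $|F_t|\le LS_t$.
The second holds because $\E(\sum_{j\le J}\eta_j)^4\le3J^2\,\E\eta_1^4$ for centered i.i.d.\
variables $\eta_j$.

\begin{lemma}[Decorrelation]\label{lem:decorrelation}
For $A\in\cC^1(\T^d)$, $1\le|\alpha|\le3$ and $t\ge0$,
\[
  \bigl\lVert\E_0[A(\theta_t)X^\alpha_t]\bigr\rVert_{L^2}
  \lesssim\frac1{\sqrt J}\Bigl(\e^{-t/\varepsilon}\norm A_\infty+\varepsilon\norm{\nabla A}_\infty\Bigr).
\]
\end{lemma}

\begin{proof}
For $r\in[0,t]$, let $Y_r=\theta_0+\sqrt2\,W_t+\int_0^rF_s\dd s$, where the Brownian term does not
vary with $r$. Since $Y_t=\theta_t$,
\[
  A(\theta_t)=A(Y_0)+\int_0^t\nabla A(Y_r)\cdot F_r\dd r .
\]
Both $Y_r$ and $F_r$ are measurable with respect to the $\sigma$-algebra $\cG_r$ generated by
$\cF_r$ and the whole path of $W$.
The increments of $W^1,\dots,W^J$ after time $r$ are independent of $\cG_r$.
So~\eqref{eq:mehler}, with $\rho=\e^{-(t-r)/\varepsilon}$, gives
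$\E[X^\alpha_t\mid\cG_r]=\e^{-|\alpha|(t-r)/\varepsilon}X^\alpha_r$. Therefore
\begin{equation}\label{eq:identity}
  \E_0[A(\theta_t)X^\alpha_t]=\e^{-|\alpha|t/\varepsilon}\,\E_0[A(Y_0)X^\alpha_0]
  +\int_0^t\e^{-|\alpha|(t-r)/\varepsilon}\,\E_0\bigl[\nabla A(Y_r)\cdot F_r\,X^\alpha_r\bigr]\dd r .
\end{equation}
Now take $L^2$ norms.
By~\eqref{eq:FX} and H\"older's inequality, $\norm{X^\alpha_0}_{L^2}$ and
$\norm{F_rX^\alpha_r}_{L^2}$ are $\lesssim J^{-1/2}$, and the exponential has integral at most
$\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
After a shift by a grid time $r$, the process solves~\eqref{eq:sampler} for the shifted filtration
and Brownian motions, and $\Xi_r\sim\gamma_{dJ}$.
Since the initial coupling is arbitrary, we may assume that $r=0$.
Let $v_s=\nabla P_{t-s}f$ for $s\in[0,t]$. By Lemma~\ref{lem:semigroup},
\begin{equation}\label{eq:v}
  \norm{v_s}_\infty\lesssim\norm f_{1,\infty},\qquad
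  \int_0^t\norm{v_s}_{k,\infty}\dd s\lesssim\norm f_{k,\infty}\quad(k=0,1,2).
\end{equation}
It\^o's formula for $s\mapsto P_{t-s}f(\theta_s)$ gives
\begin{equation}\label{eq:ito}
  \E_0f(\theta_t)-P_tf(\theta_0)=\int_0^t\E_0\,w_s(\theta_s)\dd s,\qquad
  w_s(x)=\bigl(F_s+\nabla\Phi(x)\bigr)\cdot v_s(x).
\end{equation}

\emph{Step 1. Return to the last grid time.}
This step is void if $h=0$.
The random function $w_s$ is $\cF_{\gr s}$-measurable, and
$\norm{w_s}_{2,\infty}\lesssim(1+|F_s|)\norm{v_s}_{2,\infty}$.
The increment $\zeta=\theta_s-\theta_{\gr s}=(s-\gr s)F_s+\sqrt2\,(W_s-W_{\gr s})$ satisfies
$|\E_{\gr s}\zeta|\le h|F_s|$ and $\E_{\gr s}|\zeta|^2\le h^2|F_s|^2+2hd$.
A first-order Taylor expansion with quadratic remainder thus gives
\[
  \bigl|\E_{\gr s}\,w_s(\theta_s)-w_s(\theta_{\gr s})\bigr|
  \lesssim h\,(1+|F_s|)^3\norm{v_s}_{2,\infty}.
\]
By~\eqref{eq:FX}, the right-hand side has $L^2$ norm $\lesssim h\norm{v_s}_{2,\infty}$.

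\emph{Step 2. Averaging.}
By~\eqref{eq:taylor} and the Gaussian moments of the $\xi^j$,
\[
  \Bigl\lVert w_s(\theta_{\gr s})
  -\sum_{1\le|\alpha|\le3}(B_\alpha\cdot v_s)(\theta_{\gr s})\,X^\alpha_{\gr s}\Bigr\rVert_{L^2}
  \lesssim\sigma^2\norm{v_s}_\infty .
\]
Apply Lemma~\ref{lem:decorrelation} at time $\gr s$ with $A=B_\alpha\cdot v_s$.
Together with Step 1, this yields
\[
  \norm{\E_0\,w_s(\theta_s)}_{L^2}\lesssim h\norm{v_s}_{2,\infty}+\sigma^2\norm{v_s}_\infty
  +\frac\varepsilon{\sqrt J}\norm{v_s}_{1,\infty}
  +\frac{\e^{-\gr s/\varepsilon}}{\sqrt J}\norm{v_s}_\infty .
\]

\emph{Conclusion.}
We integrate over $s\in[0,t]$ and use~\eqref{eq:v}.
The first three terms contribute $\lesssim\cE(f)$.
By~\eqref{eq:kernel}, the last contributes
$\lesssim(\varepsilon+h)J^{-1/2}\norm f_{1,\infty}\le\cE(f)$.
In view of~\eqref{eq:ito}, this proves~\eqref{eq:conditional}.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusion}

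The averaging behind the six principal theorems of~\cite{DV} reduces to
Lemmas~\ref{lem:fluctuation} and~\ref{lem:decorrelation}.
Both exploit the fact that the fast process is Gaussian and does not depend on the slow one,
and we make no claim for fully coupled systems. We end with two comments.
\begin{itemize}
\item
The proof of~\eqref{eq:strong} uses only~\eqref{eq:drift}.
It therefore applies unchanged on $\R^d$ whenever these bounds hold, for instance when $\ell$ is the
identity and $\Phi\in\cC^2(\R^d)$ has bounded first and second derivatives.
\item
The factor $J^{-1/2}$ in $\cE(f)$ comes from applying H\"older's inequality
in~\eqref{eq:identity}, which ignores any further cancellation.
We have not tried to improve this factor for the invariant distribution.
\end{itemize}

\appendix

\section{Auxiliary result on the backward Kolmogorov equation}\label{app:pde}

The estimates of Lemma~\ref{lem:semigroup} are classical.
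We obtain them by perturbing the heat equation and applying Doeblin's argument.
The use of Girsanov's theorem for the minorization is also mentioned in~\cite[Appendix~B.2]{DV}.

\begin{proof}[Proof of Lemma~\ref{lem:semigroup}]
\emph{Short times.}
The heat semigroup is a contraction for each norm $\norm\cdot_{k,\infty}$, and differentiating the
Gaussian kernel gives $\norm{\e^{t\Delta}g}_{k+1,\infty}\lesssim t^{-1/2}\norm g_{k,\infty}$ for
$0<t\le1$. For $\tau\le1$, consider on $\cC([0,\tau];\cC^3(\T^d))$ the operator
\[
  (\cK u)_t=-\int_0^t\e^{(t-s)\Delta}(\nabla\Phi\cdot\nabla u_s)\dd s .
\]
Since $\nabla\Phi\in\cC^2$,
\[
  \norm{(\cK u)_t}_{k+1,\infty}\lesssim\int_0^t(t-s)^{-1/2}\norm{u_s}_{k+1,\infty}\dd s,
  \qquad k=0,1,2 .
\]
For $\kappa\in\{0,\frac12\}$ we have $t^\kappa\int_0^t(t-s)^{-1/2}s^{-\kappa}\dd s\le\pi\sqrt t$.
So we can fix $\tau$ such that $\cK$ has norm at most $\frac12$ for each of the six norms
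$\sup_{t\le\tau}t^\kappa\norm{u_t}_{k+1,\infty}$.
With $u^0_t=\e^{t\Delta}f$, the series $u=\sum_{n\ge0}\cK^nu^0$ then converges in
$\cC([0,\tau];\cC^3)$, and
\begin{equation}\label{eq:short}
  \norm{u_t}_{k+1,\infty}\lesssim\min\bigl(\norm f_{k+1,\infty},\,t^{-1/2}\norm f_{k,\infty}\bigr),
  \qquad0<t\le\tau,\quad k=0,1,2 .
\end{equation}
Because $\nabla\Phi\cdot\nabla u\in\cC([0,\tau];\cC^2)$, the identity $u=u^0+\cK u$ can be
differentiated in time, which gives $\partial_tu=\Delta u-\nabla\Phi\cdot\nabla u$.
Restarting at the multiples of $\tau$ extends $u$ to all times, and It\^o's formula shows that
$u_t=P_tf$. As $\norm{P_tf}_\infty\le\norm f_\infty$, the estimate is proved for $t\le\tau$.

\emph{Long times.}
Let $x_s=x+\sqrt2\,W_s$. By Girsanov's theorem and It\^o's formula for $\Phi(x_s)$,
\[
  P_1g(x)=\E\Bigl[g(x_1)\exp\Bigl(\tfrac12\Phi(x)-\tfrac12\Phi(x_1)
  +\int_0^1\bigl(\tfrac12\Delta\Phi-\tfrac14|\nabla\Phi|^2\bigr)(x_s)\dd s\Bigr)\Bigr].
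\]
The exponential and the density of $x_1$ on $\T^d$ are bounded below by positive constants.
Hence $P_1g\ge c\int_{\T^d}g$ for some $c\in(0,1)$ and all bounded $g\ge0$, and $P_1$ contracts the
oscillation $\sup g-\inf g$ by a factor $1-c$.
The equation reads $\partial_tu=\e^\Phi\nabla\cdot(\e^{-\Phi}\nabla u)$, so $\mu_\Phi(P_tf)=0$ for
all $t$. Thus $\norm{P_tf}_\infty$ is at most the oscillation of $P_tf$, which is
$\lesssim\e^{-\lambda t}\norm f_\infty$ with $\e^{-\lambda}=1-c$.
For $t\ge\tau$, three applications of~\eqref{eq:short} at time $\tau/3$ give
\[
  \norm{P_tf}_{3,\infty}\lesssim\norm{P_{t-\tau}f}_\infty\lesssim\e^{-\lambda t}\norm f_\infty.\qedhere
\]
\end{proof}

\section{Auxiliary result concerning the drift coefficient}\label{app:drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $m=(\nabla\ell)\circ G$. The bounds~\eqref{eq:drift} can be read from the formulas
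\begin{align*}
  b_\sigma(\theta,\xi)&=-\int_0^1\bigl\langle m(\theta),\nabla G(\theta+r\sigma\xi)\,\xi\bigr\rangle\,\xi\dd r,\\
  \nabla_\xi b_\sigma(\theta,\xi)\,y
  &=-\bigl\langle m(\theta),\nabla G(\theta+\sigma\xi)\,y\bigr\rangle\,\xi
  -\Bigl\langle m(\theta),\frac{G(\theta+\sigma\xi)-G(\theta)}\sigma\Bigr\rangle\,y .
\end{align*}
If $G\in\cC^3$, Taylor's formula gives
\[
  b_\sigma(\theta,\xi)+\nabla\Phi(\theta)=(\mathrm I_d-\xi\otimes\xi)\nabla\Phi(\theta)
  -\frac\sigma2\bigl\langle m(\theta),\nabla^2G(\theta)[\xi,\xi]\bigr\rangle\,\xi+O(\sigma^2|\xi|^4).
\]
The first two terms on the right form a polynomial in $\xi$ of degree at most three, whose
coefficients have $\cC^1$ norm $\lesssim1+\sigma$.
This polynomial is centered under $\gamma_d$, so its Hermite expansion has no constant term.
This is~\eqref{eq:taylor}.
\end{proof}

\end{document}
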